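\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{Root-Exponential Bounds on the Minimax Adaptive Gain for Single-Input Single-Output Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider output-feedback control of an unknown, possibly unstable, single-input single-output linear system. All that is known is that its order is at most $n$ and that some linear controller would achieve $\ell_2$-gain $\gamma$ if the model were given. We construct a deterministic controller whose gain over $N$ steps is at most $\exp(C(\sqrt n+L)L^2)$, where $L=\log(3n\gamma\log N)$. Conversely, if $n$ and $\gamma$ exceed absolute constants and $N\ge\exp(C\sqrt n)$, every deterministic controller has worst-case gain at least $\exp(c\sqrt n)$. Both bounds hold on the infinite horizon, with $\tau$ in place of $N$, for systems on which the gain $\gamma$ is achievable with time constant $\tau$. We make no claim of computational efficiency.
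\end{abstract}

\section{INTRODUCTION}
\subsection{Problem Statement}
We study feedback control of the system
\begin{equation}\label{eq:dyn}
\begin{aligned}
x_{t+1}&=Fx_t+G(u_t+w_t),\qquad x_0=0,\\
y_t&=Hx_t+v_t,
\end{aligned}
\end{equation}
where the input $u_t$, the measurement $y_t$ and the disturbances $w_t,v_t$ are scalars. A controller is a deterministic rule that selects $u_t$ from $y_0,\dots,y_t$. It has \emph{gain $\Gamma$ over the horizon $N$} on the model $(F,G,H)$ if
\begin{equation}\label{eq:gain}
\sum_{t=0}^{N-1}(y_t^2+u_t^2)\le\Gamma^2\sum_{t=0}^{N-1}(w_t^2+v_t^2)
\end{equation}
for all disturbances. It has \emph{$\ell_2$-gain $\Gamma$} if \eqref{eq:gain} holds for every $N$.

Let $\M(n,\gamma)$ be the set of all models of order at most $n$ on which some linear time-invariant controller, designed for that model, has $\ell_2$-gain $\gamma$. Let $\Gamma_N(n,\gamma)$ be the infimum of the gains over the horizon $N$ that a single controller can guarantee on this whole set. Every member of the set is easy to control, so the growth of $\Gamma_N$ with $n$ measures the cost of adaptation alone.

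For the infinite horizon, let $\M(n,\gamma,\tau)$ consist of the models with $(e^{1/\tau}F,e^{1/\tau}G,H)\in\M(n,\gamma)$. These admit the gain $\gamma$ with time constant $\tau$. Let $\Gamma_\infty(n,\gamma,\tau)$ be the infimum of the $\ell_2$-gains that a single controller can guarantee on $\M(n,\gamma,\tau)$.

\subsection{Background}
Kjellqvist and Rantzer \cite{KR21} showed that the disturbance energy needed to explain the data under a given model is the accumulated residual of its Kalman filter. They built a minimax estimator for finite model sets on this fact. They gave robust feedback from estimates as the motivation, and left a priori gain bounds and infinite model sets open. Bounds for estimation followed in \cite{K23}, and output-feedback controllers for finite sets in \cite{KR24}. Related work on minimax adaptive control treats first-order systems \cite{Vinnicombe} and state feedback \cite{R21,R26}.

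Supervisory control handles infinite sets by covering them with finitely many controllers \cite{Anderson,BF}. Its gain bounds depend on the cover. For example, those of \cite{Li} are exponential in the number of destabilizing candidates. Finite-time guarantees for partially observed plants with finitely many candidates are given in \cite{Sun}.

The dependence on the order has been studied in learning theory. Chen and Hazan \cite{CH} proved that controlling an unknown system has an exponential start-up cost, and Ghai et al.\ \cite{Ghai} obtained exponential upper and lower bounds for the $\ell_2$-gain. These lower bounds use as many inputs as states. Exponential lower bounds for underactuated systems appear in \cite{Tsiamis}, under assumptions that do not bound the known-model gain. Hu, Wierman and Qu \cite{Hu} obtain, under spectral assumptions, a cost exponential in the number of unstable modes. We know of no earlier upper bound for $\M(n,\gamma)$ that is subexponential in $n$ on long horizons, and of no superpolynomial lower bound at fixed $\gamma$.

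\subsection{Contribution}
We determine the dependence on the order up to logarithmic factors in the exponent. With $L=\log(3n\gamma\log N)$, we prove that
\[
c\sqrt n\ \le\ \log\Gamma_N(n,\gamma)\ \le\ C(\sqrt n+L)L^2 .
\]
The upper bound holds for all $n,\gamma\ge1$ and $N\ge3$. The lower bound holds when $n$ and $\gamma$ exceed absolute constants and $N\ge e^{C\sqrt n}$. The same inequalities hold for $\Gamma_\infty(n,\gamma,\tau)$, with $\tau$ in place of $N$. In particular, for fixed and sufficiently large $\gamma$,
\[
\Gamma_\infty(n,\gamma,\tau)=\exp\big(n^{1/2+o(1)}\big)\qquad\text{when}\quad e^{C\sqrt n}\le\tau\le\exp\big(n^{O(1)}\big).
\]
In this range, adaptation costs more than any polynomial in the order and far less than an exponential. No restriction is placed on the number of unstable poles or nonminimum-phase zeros.

Several ingredients are borrowed. Consistency is tested with the residual cost of \cite{KR21}. Restarting upon falsification is classical \cite{FB} and is used for unknown disturbance levels in \cite{Ghai}. Inputs that dominate the past are used in \cite{CH}, and coprime-factor realizations for switching in \cite{HM}. The balance that produces $\sqrt n$ resembles the one in Newman's rational approximation of $|x|$ \cite{Newman}.

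\subsection{Outline}
Section~\ref{sec:notation} collects notation and standard facts. Section~\ref{sec:main} constructs the controller and proves the upper bound, and Section~\ref{sec:inf} extends it to the infinite horizon. Section~\ref{sec:example} constructs the systems that give the lower bound. We conclude in Section~\ref{sec:concl}. The Appendix contains five lemmata on analytic functions.

\section{NOTATION}\label{sec:notation}
Signals are identified with power series in the delay $z$. The open unit disc is $\D$ and its boundary is $\T$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell_2$-norm and $\|\cdot\|_\infty$ for the supremum over $\D$. The projection $P_t$ keeps the samples $0,\dots,t-1$. The letters $c,C$ denote positive absolute constants, which may change from line to line. We often use
\begin{equation}\label{eq:eval}
|f(z)|\le |z|^t(1-|z|^2)^{-1/2}\|f\|\qquad\text{if }P_tf=0 .
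\end{equation}
We also use the \emph{two-constants theorem} \cite{Ransford}: if $f$ is analytic and bounded by $M$ in a domain, and bounded by $\epsilon M$ on a part of the boundary that has harmonic measure $\omega$ at $z$, then $|f(z)|\le\epsilon^\omega M$.

The transfer function of a model in $\M(n,\gamma)$ has a normalized coprime factorization $g_1/g_2$ \cite{ZDG}. The column $g=(g_1,g_2)^\top$ is real rational of degree at most $n$ and analytic on $\overline\D$, with $|g|=1$ on $\T$ and $g_1(0)=0$. By the \emph{poles} of the model we mean those of $g$, counted with multiplicity and possibly at infinity. With $k=(g_2,-g_1)$ and $s=(y,u)^\top$, the dynamics read
\begin{equation}\label{eq:err}
ks=g_2v+g_1w,\qquad\text{so that}\qquad\|P_tks\|\le\|P_t(w,v)\|.
\end{equation}
We identify the model with $k$. The quantity $\|P_tks\|^2$ is the stationary Kalman residual cost of \cite{KR21}.

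If $u=\mathcal Ky$ has $\ell_2$-gain $\gamma$, then $\rho=(1,\mathcal K)^\top/(g_2-g_1\mathcal K)$ and $l=(-\rho_2,\rho_1)$ are analytic in $\D$ and satisfy
\begin{equation}\label{eq:bezout}
k\rho=lg=1,\qquad\rho k+gl=I,\qquad\|\rho\|_\infty=\|l\|_\infty\le\gamma .
\end{equation}
In particular $|g|\ge1/\gamma$ in $\D$, and therefore
\begin{equation}\label{eq:step}
|y_t|\le\gamma\big(\|P_{t+1}ks\|+\|P_ts\|\big).
\end{equation}
Conversely, by Carleson's corona theorem \cite{Garnett}, a positive lower bound on $|g|$ in $\D$ yields such a $\rho$, and hence a controller, with $\gamma$ depending only on that bound.

For two models $k,k'$ put $\Delta=k'g$. This function has degree at most $2n$, and
\begin{equation}\label{eq:delta}
\|\Delta\|_\infty\le1,\qquad gk'-g'k=\Delta I .
\end{equation}

\section{MINIMAX ADAPTIVE CONTROL}\label{sec:main}
\begin{theorem}\label{thm:upper}
Let $n,\gamma\ge1$, $N\ge3$ and $L=\log(3n\gamma\log N)$. There are a controller and a number $\Gamma$ with $\log\Gamma\le C(\sqrt n+L)L^2$ such that every closed-loop trajectory and every $k\in\M(n,\gamma)$ satisfy
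\[
\|P_ts\|\le\Gamma\,\|P_tks\|,\qquad t\le N .
\]
In particular, $\Gamma_N(n,\gamma)\le\Gamma$.
\end{theorem}

In general, each switch of controller may multiply the signal by a power of $\gamma$. If the candidate models agree at the frequencies where the signal has energy, however, a switch only adds a fixed amount. With probes that exceed the noise by roughly $e^{d}$, such agreement can be obtained before it is needed, except in $O(n/d)$ regions where poles are crowded. Each exceptional region costs a moderate factor, and $d\approx\sqrt n$ balances the two costs. The rest of this section carries out this plan.

\subsection{Reduction to a known disturbance level}
Call $k\in\M(n,\gamma)$ \emph{consistent} at time $t$ if $\|P_tks\|\le1$. It suffices to find a controller for which
\begin{equation}\label{eq:known}
\|P_ts\|\le\Gamma_0\quad\text{whenever $t\le N$ and some model is consistent at time $t$,}
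\end{equation}
where $\Gamma_0\ge1$ and $\log\Gamma_0\le C(\sqrt n+L)L^2$.

To see this, run that controller scaled to a level $E$, on the part of $s$ since the last restart. Begin with $E=0$ and $u=0$. When $y_t$ leaves no model consistent at level $E$, put $u_t=0$ and restart at time $t+1$ with $E=2\|P_{t+1}s\|$.

Fix a model $k$ and a final time $T\le N$, and let $\bar e=\|P_Tks\|$. Discarding the past changes the residual of $k$ by at most $E/2$, so a run that is falsified before time $T$ has $E\le2\bar e$. By \eqref{eq:known} and \eqref{eq:step}, every level is then at most $14\gamma\Gamma_0\bar e$. Hence $\|P_Ts\|\le28\gamma\Gamma_0^2\bar e$, which gives the theorem.

\subsection{The controller}
Put $X=\lceil(X_0n\gamma\log N)^3\rceil$, $d=\lceil\sqrt n\log X\rceil$ and
\[
\mu=X^{-C_1},\quad K=\mu^{-5},\quad Y=X^{95}K,\quad\eta=X^{-23}/Y,\quad\Omega=\eta^{-C_2},\quad\eps=X^{-C_3d}.
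\]
The absolute constants $C_1,C_2,C_3,X_0$ are chosen sufficiently large, in this order. The last choice ensures that $Cn\gamma^2(\log N)(\log X)^4\le X$ for every constant $C$ below, which we use without comment. In particular $e^{-X}\le\eps$.

A point $z\in\D$ is \emph{settled} if $|\Delta(z)|\le\eta$ for every pair of consistent models. A settled point remains settled. A model is \emph{simple} at $z=(1-\kappa)\zeta$, $\zeta\in\T$, if $\kappa\le\mu$ and all but at most $d$ of its poles within distance $\kappa/\mu$ of $\zeta$ lie in one disc of radius $\mu\kappa$ centered on $\T$.

For a dyadic arc $I\subset\T$ with normalized length $|I|$ and midpoint $\zeta_I$, put $a_I=(1-|I|)\zeta_I$. The controller keeps two growing lists of dyadic arcs, the \emph{watched} arcs and the \emph{hot} arcs. Initially each contains only $\T$. Define
\begin{equation}\label{eq:zone}
h(z)=\min_{I\text{ hot}}|1-\bar a_Iz|,\qquad Z=\{z\in\D:\ h(z)\le X^{55}(1-|z|)\}.
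\end{equation}
The function $h$ is $1$-Lipschitz and at most $1$. Lemma~\ref{lem:map} provides an analytic map $\varphi:\D\to Z$ close to the identity. Composing a model with $\varphi$ removes its behavior outside $Z$. Since all signals are real, the sets constructed below are symmetric under conjugation.

\paragraph{Opening.}
Apply $u_0=1/\eps$ and then $u=0$, for $\lceil4\log(1/\eta)\rceil$ steps in total. By \eqref{eq:delta}, $\|P_t\Delta\|\le2\eps$ for consistent pairs at the end. By \eqref{eq:eval}, the disc $|z|\le e^{-1/2}$ is then settled. By \eqref{eq:step}, $\|P_ts\|\le e^{C\log^2X}/\eps$.

\paragraph{Stages.}
The remaining time is divided into stages. A stage has a rate $\beta\in[1/(4NY),1/2]$, a radius $r=e^{-\beta}$ and a planned duration $W=\lceil\beta^{-1}\log\Omega\rceil$. It also has a set $U\subset\T$ such that $rU$ is settled. Count time from the start of the stage. Let $s'$ be the part of $s$ from then on, let $S_0$ be the norm of the earlier part, and put
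\[
D=\Omega\,(S_0+X^{12}/\eps).
\]
Let $\|\cdot\|_r$ be the normalized $L^2$-norm on $r\T$, so that $\|f\|_r^2=\sum_tr^{2t}|f_t|^2$. Let $\|\cdot\|_{r,I}$ be its restriction to $rI$.

Let $\psi$ be the outer function on $r\D$ with modulus $|U|^{-1/2}$ on $rU$ and $\eta$ elsewhere on $r\T$; if $U$ is empty, let $\psi=0$. Using any consistent model, put
\[
s^{\rm ref}=Ag\psi,\qquad A=D/(4\eta),\qquad\sigma=s'-s^{\rm ref}.
\]
Since $rU$ is settled, every consistent model $k$ satisfies
\begin{equation}\label{eq:res}
\|P_tk\sigma\|_r\le1+S_0+2\eta A\le D .
\end{equation}
For each model let $O$ be outer on $r\D$ with $|O|=|g|$ on $r\T$, and put $g^r=g/O$ and $l^r=Ol$. On $r\T$ we have $|g^r|=1$, $|l^r|\le\gamma$ and $|O|\ge1/\gamma$.

A stage consists of \emph{segments}. At the start $t_i$ of a segment the controller does the following.
\begin{enumerate}
\item It declares hot every dyadic arc with $\|P_{t_i}\sigma\|_{r,I}\ge D/X^2$, and updates $h,Z,\varphi$.
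\item It calls a consistent model \emph{eligible} if the model is simple at every unsettled point of $Z\cap r\overline\D$ and was eligible at all earlier segment starts of the stage. If no model is eligible, the stage \emph{fails} and ends.
\item It selects an eligible $k$ and puts
\[
\xi=P_{t_i}l^r\sigma,\qquad p=g^r\xi,\qquad\delta=\sigma-p,\qquad(\tilde k,\tilde g,\tilde\rho,\tilde l)=(k,g,\rho,l)\circ\varphi .
\]
\item For $t\ge t_i$ it chooses $u_t$ so that $(\tilde l\delta)_t=\pi_t$, where $\pi$ is the probe defined below. The segment ends at the first $t$ with $\|P_t\delta\|_r>XD$. The stage ends at $t=W$.
\end{enumerate}
Step 4 is well defined, because the coefficient of $u$ in $\tilde l(0)=l(0)$ is $1/g_2(0)$, which has modulus at least $1$.

\paragraph{Probes.}
The start of a stage is a \emph{checkpoint}. So is each time at which the samples of $\sigma$ since the previous checkpoint have $\|\cdot\|_r$-norm at least $D/(4X^2)$. At a checkpoint $t$, every dyadic arc with $\|P_t\sigma\|_{r,I}\ge D/(2X^2)$ becomes watched. Checkpoints and segment starts are called \emph{events}.

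At each event the probe is restarted with
\[
\chi(z)=X^{-32}\sum_{I\text{ watched}}(1-\bar a_Iz)^{-1/2}.
\]
It then runs through blocks indexed by $\nu=1,2,4,\dots$. Block $\nu$ consists of $X^6$ consecutive copies of $\pm\eps^{-1}P_\nu\chi$, each of length $\nu$. Until the next event, $\tilde ls$ is the probe plus a signal known in advance. The signs are chosen for that signal by Lemma~\ref{lem:signs}. They are arbitrary if the block would extend past the stage or the horizon.

\paragraph{Sweeps and rounds.}
A \emph{sweep} with label $\ell=2^{-j}$ runs stages with the rates $\beta_0=\min(1/2,Y\ell)$ and $\beta_{i+1}=\beta_i/2$, up to the first rate that is at most $\ell/Y$. Call a hot arc $I$ \emph{ready} if, at the start of the sweep, $e^{-\beta_0}\zeta$ is settled for all $\zeta\in\T$ with $|\zeta-\zeta_I|\le Y\ell+2X\beta_0$. Stage $i$ uses
\[
U_i=\{\zeta\in\T:\ |\zeta-\zeta_I|\le Y\ell+2X\beta_i\text{ for some ready }I\}.
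\]
Lemma~\ref{lem:settle} shows that $e^{-\beta_i}U_i$ is settled, as required. The sweep stops and fails as soon as one of its stages fails. Otherwise it \emph{succeeds}, and has then lasted at least $Y/\ell$ steps.

A \emph{round} is a bisection over $j\in\{0,\dots,\lceil\log_2N\rceil\}$. It runs the sweep for the middle value of the remaining range. It keeps the larger values of $j$ after a success and the smaller ones after a failure, until none remain. After the opening, the controller repeats rounds.

\subsection{Analysis of a stage}
We consider only times $t\le N$ at which a consistent model exists, and only the first $X$ stages. We prove the following statement by induction on time.
\begin{quote}
(H) Every stage so far has had at most $X$ segments and has satisfied $\|P_t\sigma\|_r\le X^5D$.
\end{quote}
Since $r^{-W}\le2\Omega$, (H) implies that
\begin{equation}\label{eq:growth}
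\text{each stage multiplies $\|P_ts\|+1/\eps$ by at most $X^C$.}
\end{equation}
In particular, the signals to which Lemma~\ref{lem:signs} is applied have norm at most $e^{X^2}$.

\begin{lemma}\label{lem:probe}
Suppose that \textup{(H)} holds up to the present time.
\begin{enumerate}
\item[(a)] At most $X^{31}$ arcs are watched, each has $|I|\ge e^{-X}$, and $\|\pi\|\le X^{12}/\eps$. Every hot arc has been watched for at least $X^{-15}/|I|-1$ steps.
\item[(b)] If $I$ has been watched for $T$ steps, then all consistent pairs satisfy
\[
|\Delta(z)|\le X^{33}\Big(\eps+e^{-X^{-23}T(1-|z|)}\Big)\Big(\frac{|1-\bar a_Iz|}{1-|z|}\Big)^{1/2},\qquad z\in\D .
\]
\item[(c)] At a segment start, all eligible pairs satisfy $|\Delta|\le X^{-6}$ on $Z\cap r\overline\D$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A stage has at most $16X^{14}+1$ checkpoints, so there are at most $17X^{15}$ events in all. A signal $f$ with $m$ samples satisfies $\|f\|_{r,I}\le\sqrt{m|I|}\,\|f\|_r$. Watched arcs therefore have $|I|\ge1/(4NX^{14})$. Each checkpoint adds at most $4X^{14}$ arcs of each length, which gives the count. It follows that $\|\chi\|\le1$. The probe consists of at most $X^{24}$ pieces with disjoint supports, which gives its norm.

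Let $I$ become hot at time $t$, and put $t'=t-\lfloor X^{-15}/|I|\rfloor$. The samples in $[t',t)$ contribute at most $D/(4X^2)$ on $rI$, so $t'>0$. The samples between the last checkpoint $t''\le t'$ and $t'$ contribute at most the same amount. Hence $I$ was watched at time $t''$.

(b) The bound is trivial for $T\le X^{23}$. Otherwise, since $I$ became watched there has been a stretch of length at least $T/X^{16}$ that begins at an event and contains no other. In it, a block with $\nu\ge X^{-23}T$ was completed. By \eqref{eq:delta}, consistent pairs satisfy $\|P_t\Delta\tilde ls\|\le2\gamma$. Lemma~\ref{lem:signs} gives $\|P_\nu\Delta\chi\|\le3\gamma\eps$. All terms of $\chi$ have arguments in $[-\pi/4,\pi/4]$, so $|\chi(z)|\ge\frac12X^{-32}|1-\bar a_Iz|^{-1/2}$. Now apply \eqref{eq:eval} to both parts of $\Delta\chi$.

(c) At a settled point there is nothing to prove. At any other point $z=(1-\kappa)\zeta$, both models are simple and $\kappa\le\mu$. Some hot arc has $|I|\le|1-\bar a_Iz|\le X^{55}\kappa$. By (a), it has been watched for at least $X^{-71}/\kappa$ steps. With $\lambda=X^{96}$, part (b) gives $|\Delta|\le X^{34}\eps$ on the disc with center $(1-\lambda\kappa)\zeta$ and radius $\lambda\kappa/2$. By Lemma~\ref{lem:ahead}, $|\Delta(z)|\le(C\lambda)^{2d}(X^{34}\eps)^c$. This is at most $X^{-6}$ when $C_3$ is large.
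\end{proof}

\begin{lemma}\label{lem:stage}
\textup{(H)} holds throughout the first $X$ stages.
\end{lemma}
\begin{proof}
Consider a segment that starts at $t_i$ with the model $k$, and assume (H) up to that time. Put $J_i=\|\xi\|_r$; in the first segment this is $J_0=0$. By \eqref{eq:bezout} and \eqref{eq:res}, $\|P_{t_i}\delta\|_r=\|P_{t_i}\rho k\sigma\|_r\le\gamma D$. Consequently $\|P_t\tilde l\delta\|_r\le2\gamma^2D$ throughout the segment.

\emph{Step 1: eligible models agree where the signal has energy.}
For a finite pole $q$ of an eligible model, put $z_q=rq/|q|$ and $h_q=h(z_q)$. Call $q$ \emph{exposed} if $|z_q-q|\le2X^{-14}h_q$. In that case let $I_q$ be the arc of $r\T$ within distance $4X^{-14}h_q$ of $z_q$.

Let $k'$ be eligible, and let $z\in r\T$ lie outside the arcs $I_q$ of its exposed poles. Since $h$ is $1$-Lipschitz, $z$ is at distance at least $X^{-14}h(z)$ from every pole of $k'$. Lemmata~\ref{lem:map} and~\ref{lem:lip} give $|g'(\varphi(z))-g'(z)|\le X^{-6}$. As $\varphi(z)\in Z\cap r\overline\D$, Lemma~\ref{lem:probe}(c) yields, on $r\T$,
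\begin{equation}\label{eq:off}
\begin{aligned}
|\tilde kg'|&\le2X^{-6}&&\text{outside the arcs of $k'$},\\
|k'g|&\le3X^{-6}&&\text{outside the arcs of $k$ and $k'$}.
\end{aligned}
\end{equation}

If $q$ is exposed, then $1-r\le2X^{-14}h_q$. For a small absolute $c$, the arc within distance $ch_q$ of $z_q$ is therefore covered by two arcs $rI$, with $I$ dyadic, such that
\begin{equation}\label{eq:half}
|1-\bar a_Iz_q|\le h_q/2 .
\end{equation}
By the definition of $h$, neither is hot. So $P_{t_i}\sigma$ has norm at most $2D/X^2$ on their union.

On $L^2(r\T)$, the kernel of $P_{t_i}$ is bounded by $2/|\zeta-\zeta'|$. By Cauchy--Schwarz, $P_{t_i}$ maps functions supported outside the two arcs into $L^2(I_q)$ with norm at most $CX^{-7}$. Hence $\xi=P_{t_i}(l^rP_{t_i}\sigma)$ has norm at most $C\gamma D/X^2$ on $I_q$. There are at most $2n$ arcs in \eqref{eq:off}, and $\|\xi\|_r\le\gamma X^5D$. We conclude that
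\begin{equation}\label{eq:cold}
\|(k'g)\xi\|_r\le D/\gamma,\qquad\|(\tilde kg')\xi\|_r\le D/\gamma .
\end{equation}
In particular $\|k'p\|_r\le D$, and $\|P_tk'\delta\|_r\le2D$ as long as $k'$ is consistent.

\emph{Step 2: a switch adds a fixed amount.}
Before the last sample of the segment, $\|P_t\delta\|_r\le XD$. Suppose that $\|P_{t+1}k'\delta\|_r\le D'$ for some model $k'$. Then \eqref{eq:step}, in the weighted norm, and the control law give
\begin{equation}\label{eq:over}
\|P_{t+1}\delta\|_r\le C\gamma^2(XD+D').
\end{equation}
For any consistent model we may take $D'=D+J_i$. Thus $\|P_t\sigma\|_r\le X^5D$ throughout the segment, provided that $J_i\le X^4D$.

Now let a next segment start at $t_{i+1}$ with the model $k'$. This model was eligible at $t_i$, so we may take $D'=2D$, and $\|P_{t_{i+1}}\delta\|_r\le X^2D$. The identity $g^r=\rho'k'g^r+(g')^r(l')^rg^r$ gives $|(l')^rg^r|\le1+\gamma|k'g^r|$ on $r\T$. Therefore
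\[
J_{i+1}\le\|(l')^rp\|_r+\gamma X^2D\le J_i+\gamma D+\gamma X^2D\le J_i+X^3D .
\]
So $J_i\le X^4D$ for $i\le X$.

\emph{Step 3: each switch brings a hot arc closer to a pole.}
Let $k'$ be any model that is eligible at $t=t_{i+1}$, and put $f=\tilde kg'$. By \eqref{eq:bezout},
\[
\delta=\tilde\rho\,\tilde k\delta+\tilde g\,\tilde l\delta,\qquad\tilde k\delta=(\tilde k\rho')k'\delta+fl'(\sigma-p).
\]
Together with \eqref{eq:cold}, this gives
\[
XD<\|P_t\delta\|_r\le5\gamma^2D+\gamma^2\|fP_t\sigma\|_r ,
\]
so $\|fP_t\sigma\|_r\ge2D$. By \eqref{eq:off}, $P_t\sigma$ has norm at least $D/\sqrt n$ on $I_q$ for some exposed pole $q$ of $k'$. One of the two dyadic arcs in \eqref{eq:half} then becomes hot at time $t$, and $h(z_q)$ is at least halved.

The model selected for the latest segment was eligible at all earlier segment starts of the stage, so this argument applies to it at every switch. It has at most $n$ poles, and $1-r\le h\le1$ on $r\T$. The number of switches is thus at most $n\log_2(CNY)<X$. This closes the induction.
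\end{proof}

\subsection{Analysis of sweeps and rounds}
The probes settle a point only after a delay that is polynomial in $X$, relative to the time scale of that point. The reference signal lets the controller bridge this delay, one octave per stage.

\begin{lemma}\label{lem:settle}
If stage $i$ of a sweep runs for its planned duration, then $e^{-\beta'}\zeta$ is settled afterwards for all $\beta'\in[\beta_{i+1},\beta_i]$ and $\zeta\in U_{i+1}$.
\end{lemma}
\begin{proof}
Write $\beta=\beta_i$, and let $z=e^{-2\beta}\zeta'$ with $\zeta'\in\T$ and $|\zeta'-\zeta|\le\beta$. The complement of $U_i$ is at distance at least $(X-1)\beta$ from $\zeta'$. So $r(\T\setminus U_i)$ has harmonic measure at most $C/X$ at $z$ in $r\D$. Since $c\beta\le|U_i|\le X^{32}Y^2\beta$,
\[
|\psi(z)|\ge\tfrac12|U_i|^{-1/2}\ge(2X^{16}Y\sqrt\beta)^{-1}.
\]
By \eqref{eq:eval} on $r\D$, the value $(P_Ws')(z)$ differs from $s^{\rm ref}(z)$ by at most $C(X^5D+A/\Omega)/\sqrt\beta$. As $X^5D=4A/(X^{18}Y)$ and $|g|\ge1/\gamma$,
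\[
|(P_Ws')(z)|\ge A/(X^{17}Y\sqrt\beta).
\]
For consistent $k$, the first $W$ samples of $kP_Ws'$ have $\|\cdot\|_r$-norm at most $1+S_0\le A/\Omega$. The remaining samples have norm at most $CA$. Since $|z/r|^W\le1/\Omega$,
\[
|k(z)(P_Ws')(z)|\le CA/(\Omega\sqrt\beta).
\]
By \eqref{eq:delta}, $|\Delta(z)|\le CX^{17}Y/\Omega\le\Omega^{-1/2}$ for all consistent pairs.

These points $z$ form an arc. In its complement in $\D$, the arc has harmonic measure at least $c$ at $e^{-\beta'}\zeta$, because all the distances involved are comparable to $\beta$. The two-constants theorem gives $|\Delta(e^{-\beta'}\zeta)|\le\Omega^{-c}\le\eta$ for large $C_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We verify \eqref{eq:known}. Fix $t\le N$ and a model $k^\star$ that is consistent at time $t$. By Lemma~\ref{lem:cover}, the points at which $k^\star$ is not simple lie in at most $1+2n/d$ regions
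\[
R_m=\{z\in\D:\ |z-\zeta_m|\le K\ell_m,\ 1-|z|\ge\ell_m/K\},
\]
where $\zeta_m\in\T$ and $\ell_m\le1$ is a power of two. Call $R_m$ \emph{finished} if all its points are settled. Otherwise call it \emph{active} if it meets $Z$, and \emph{dormant} if it does not. Each region changes state at most twice.

If $R_m$ is active, then by \eqref{eq:zone} some hot arc $I$ satisfies
\begin{equation}\label{eq:near}
|I|\le X^{55}K\ell_m,\qquad|1-\bar a_Iz|\le3X^{55}K\ell_m\quad\text{for all }z\in R_m .
\end{equation}
Suppose that a round is completed by time $t$ and that no region changes state during it. We derive a contradiction from two claims.

\emph{Claim 1. A sweep with label $\ell$ succeeds if $\ell_m\le\ell$ for every active region.}
Let $R_m$ be active, with $I$ as in \eqref{eq:near}. We first show that $I$ is ready. If $\beta_0=1/2$, this follows from the opening. Otherwise $\beta_0=Y\ell<1/2$, and $I$ has been watched for at least $(2X^{70}K\ell)^{-1}$ steps. At the points in the definition of readiness, the exponential in Lemma~\ref{lem:probe}(b) is then at most $e^{-X}$, and the ratio under the square root is at most $CX$. So these points are settled.

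By \eqref{eq:near}, every nonzero $z\in R_m$ has $|z/|z|-\zeta_I|\le Y\ell$. It also has $|z|\le e^{-1/2}$ or $|z|\ge e^{-\beta_0}$. By the opening, readiness and Lemma~\ref{lem:settle}, all of $R_m\cap r\overline\D$ is therefore settled at the start of each stage of the sweep. Hence $k^\star$ is always eligible, and no stage fails.

\emph{Claim 2. A sweep with label $\ell$ does not succeed if $\ell_m\ge\ell$ for some active region.}
Otherwise the arc in \eqref{eq:near} would be watched for at least $Y/\ell_m$ steps. Lemma~\ref{lem:probe}(b) would give $|\Delta|\le X^{62}K\eps\le\eta$ on $R_m$, and $R_m$ would become finished.

The sweep with the smallest label cannot succeed either, since it would last more than $N$ steps. Let $2^{-j^\star}$ be the maximum of that label and the numbers $\ell_m$ of the active regions. Sweeps with $j\le j^\star$ succeed, and sweeps with $j\ge j^\star$ fail. The bisection cannot discard $j^\star$ without testing it, which is a contradiction.

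So every completed round changes the state of a region, and there are at most $4n/d+3$ rounds. A round has at most $C\log X$ sweeps, each with at most $C\log X$ stages. The total number of stages is at most $C(1+n/d)\log^2X<X$, so the restriction to the first $X$ stages is harmless. By \eqref{eq:growth},
\[
\log\|P_ts\|\le Cd\log X+C(1+n/d)\log^3X\le C(\sqrt n+\log X)\log^2X .
\]
Since $\log X\le CL$, this proves \eqref{eq:known}.
\end{proof}

\begin{remark}
One may add further process disturbances to \eqref{eq:dyn}, as in \cite{KR21}, and a quadratic state penalty to \eqref{eq:gain}, provided that the known-model gain $\gamma$ includes them. The same controller then has gain at most $C\gamma^2\Gamma$. Indeed, $ks$ does not depend on $u$, so evaluating it in the known-model loop bounds it by $\gamma$ times the disturbance norm. The state trajectory is also a trajectory of that loop, with $(w,v)$ replaced by $(w+u,v-y)$.
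\end{remark}

\section{INFINITE HORIZON}\label{sec:inf}
Periodic restarts in an exponentially weighted norm give a bound that holds for all time.

\begin{theorem}\label{thm:inf}
For $n,\gamma\ge1$, $\tau\ge3$ and $L=\log(3n\gamma\log\tau)$,
\[
\log\Gamma_\infty(n,\gamma,\tau)\le C(\sqrt n+L)L^2 .
\]
\end{theorem}
\begin{proof}
Take the controller and the bound $\Gamma\ge1$ of Theorem~\ref{thm:upper} for the horizon $\lceil\tau e^{CL}\rceil$. Then $\log\Gamma\le C(\sqrt n+L)L^2$. If the constant in the horizon is large, the horizon exceeds $N=\lceil\tau\log(2\Gamma+2)\rceil$. Put $\vartheta=e^{N/\tau}$, so that $2(\Gamma+1)\le\vartheta\le C\Gamma$.

The signals $e^{(t-jN)/\tau}s_t$ obey a model in $\M(n,\gamma)$, with the disturbances weighted in the same way. On each block $[jN,(j+1)N)$, restart the controller on these weighted signals, ignoring the past. With this weight, let $V_j$ be the norm of $s$ before time $jN$, and let $E_j$ be the norm of $(w,v)$ before time $(j+1)N$.

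By \eqref{eq:err} and Theorem~\ref{thm:upper}, the weighted norm of $s$ on the block is at most $\Gamma(E_j+V_j)$. So is its unweighted norm. Moreover,
\[
V_{j+1}\le\vartheta^{-1}\big(V_j+\Gamma(E_j+V_j)\big)\le\tfrac12(V_j+E_j),\qquad V_0=0 .
\]
Hence $\sum_jV_j^2\le\sum_jE_j^2\le2\vartheta^2\|(w,v)\|^2$, and the $\ell_2$-gain is at most $C\Gamma^2$.
\end{proof}

\section{EXAMPLE: A HARD FAMILY}\label{sec:example}
We now show that $\sqrt n$ cannot be replaced by a smaller power. The adversary repeatedly modifies the plant at the frequency where the closed-loop response peaks, each time on a slower time scale. A modification of order $O(J)$ stays hidden from signals of size $e^{O(J)}$, so $J$ of them fit within order $O(J^2)$.

\begin{theorem}\label{thm:lower}
There are absolute constants $\gamma_0,c,C$ such that, for $\gamma\ge\gamma_0$, $n\ge C$ and $N,\tau\ge e^{C\sqrt n}$,
\[
\Gamma_N(n,\gamma)\ge e^{c\sqrt n},\qquad\Gamma_\infty(n,\gamma,\tau)\ge e^{c\sqrt n}.
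\]
\end{theorem}
\begin{proof}
Weighting all signals by $e^{-t/\tau}$ shows that $\Gamma_N(n,\gamma)\le e\,\Gamma_\infty(n,\gamma,\tau)$ for $N\le\tau$. So it suffices to treat the finite horizon.

Choose large absolute integers $K_0,\Lambda,M,C_4$, in this order. For a large integer $J$ put
\[
m=C_4J,\qquad t_j=m\Lambda^j,\qquad\ell_j=M/t_j,\qquad j=1,\dots,J+1 .
\]

\emph{Step 1: one modification.}
Fix $j$, write $t=t_j$ and $\ell=\ell_j$, and let $p=(1-\ell)e^{i\theta}$ be given. With $q=1-m/(4t)$, put
\[
b_0(z)=\frac{\ell}{1-(1-\ell)z}\left(\frac{(1-q)z}{1-qz}\right)^m .
\]
Its coefficients are nonnegative and sum to $1$. The first $t$ of them sum to at most $\binom tm(1-q)^m\le(e/4)^m$. Also $\|b_0\|^2\le\ell$ and $b_0(1-\ell)\ge e^{-6M}/2$.

By the parallelogram law, for one choice of $\omega\in\{1,i\}$ the real rational function
\[
b(z)=\tfrac14\big(\omega b_0(e^{-i\theta}z)+\bar\omega b_0(e^{i\theta}z)\big)
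\]
satisfies $|b(p)|\ge e^{-7M}$. Clearly $\|b\|_\infty\le1/2$. Let $a$ be the Blaschke product with zeros $p,\bar p$, multiplied by the rational outer function of modulus $(1-|b|^2)^{1/2}$ on $\T$. Write $a=\hat a/Q$ and $b=\hat b/Q$, where
\[
Q=(1-\bar pz)^2(1-pz)^2(1-qe^{-i\theta}z)^m(1-qe^{i\theta}z)^m .
\]
With $f^\sharp(z)=z^{2m+4}f(1/z)$, define
\[
V_j=\frac1Q\begin{pmatrix}\hat a&-\hat b^\sharp\\ \hat b&\hat a^\sharp\end{pmatrix}.
\]
This matrix is unitary on $\T$ and contractive in $\D$, and $\det V_j=Q^\sharp/Q$. For $|z|=1-\kappa$ we have
\begin{align}
|\det V_j(z)|&\ge e^{-36t\kappa}&&\text{if }\kappa\le\ell/4,\label{eq:coarse}\\
|(a(z),b(z))|&\ge e^{-15M}&&\text{for all }z\in\D,\label{eq:middle}\\
|a(z)|\ge1-C\ell/\kappa,\quad|b(z)|&\le e^{-K_0M}\ell/\kappa&&\text{if }\kappa\ge K_0\ell.\label{eq:fine}
\end{align}
For \eqref{eq:coarse}, a Blaschke factor whose zero is at distance $\kappa'\ge4\kappa$ from $\T$ has modulus at least $e^{-3\kappa/\kappa'}$ at $z$.

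For \eqref{eq:middle}, the Schwarz--Pick lemma gives $|b|\ge e^{-7M}/2$ within pseudohyperbolic distance $e^{-7M}/2$ of $p$ or $\bar p$. Elsewhere $|a|\ge e^{-15M}$.

For \eqref{eq:fine}, each Blaschke factor of $a$ has modulus at least $1-4\ell/\kappa$, and the outer factor has modulus at least $\exp(-2\|b\|^2/\kappa)$. Finally, $|b(z)|\le(\ell/\kappa)(1+3t\kappa/m)^{-m}$, and $m\ge3K_0M$.

\emph{Step 2: the modified plants are uniformly easy to control.}
Let $\mathcal U=(g,g^\perp)$ be $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ multiplied on the right by any subsequence of $V_1,\dots,V_J$, in increasing order and with arbitrary angles $\theta$. Fix $z$ with $|z|=1-\kappa$, and split the factors into three consecutive groups.

The product of those with $\ell_j\ge4\kappa$ is a contraction. By \eqref{eq:coarse}, its determinant, and hence its least singular value, has modulus at least $e^{-18M}$. There is at most one factor with $\kappa/K_0<\ell_j<4\kappa$, and \eqref{eq:middle} bounds its first column from below. By \eqref{eq:fine}, the product of the factors with $\ell_j\le\kappa/K_0$ has first column within $e^{-K_0M}$ of $(\alpha,0)^\top$, for some $|\alpha|\ge1/2$.

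Consequently $|g(z)|\ge e^{-34M}$ throughout $\D$. Also $g_1(0)=0$, since $b(0)=0$. By the corona theorem, $g$ defines a model in $\M(J(2m+4),\gamma_0)$ with an absolute $\gamma_0$.

\emph{Step 3: forcing growth.}
Suppose that a controller has gain $\Lambda^{J/4}$ on this set over a horizon $N\ge t_J$. It must answer $y=0$ with $u=0$.

In this step let $s=(y,u+1)^\top$, where $1$ is the unit impulse. For any plant from Step 2 and any $f$ supported in $[0,N)$ with $\gamma_0\|f\|\le1$, the disturbance $(v,1-w)^\top=\rho f$ produces $ks=f$ and has norm at most $2$. Extend the closed-loop response beyond the horizon as $gP_Nls+\rho f$. Then
\begin{equation}\label{eq:sbound}
ks=f,\qquad\|s\|\le4\gamma_0\Lambda^{J/4}.
\end{equation}

Start with the zero plant and $f=0$, so that $s=(0,1)^\top$. At step $j=1,\dots,J$, let $p$ maximize $|s|$ on the circle $|z|=1-\ell_j$. Call the maximum $A_j$, so that $A_1=1$. Form the plant given by $\mathcal UV_j$. Its row is $k'=ak+bk^\perp$, where $k^\perp=(g_2^\perp,-g_1^\perp)$. Drive it with
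\[
f'=P_{t_j}k's,\qquad\text{for which}\qquad\|f'\|\le\|f\|+(e/4)^m\|s\| .
\]
By causality, its response $s'$ agrees with $s$ before time $t_j$.

Over all steps, the signals $f,f'$ have norm at most $4\gamma_0J\Lambda^{J/4}(e/4)^m$. For large $C_4$ this is below $1/\gamma_0$, and \eqref{eq:eval} gives $|f(p)|,|f'(p)|\le e^{-8M}/4$.

Since $a(p)=0$, we have $|k^\perp s'|\le e^{7M}|f'|$ at $p$. By \eqref{eq:coarse}, $|\det\mathcal U(p)|\ge e^{-72M/\Lambda}\ge e^{-M/8}$. Using $|\det\mathcal U|\,|s|\le|ks|+|k^\perp s|$ and $A_j\ge1$, we obtain
\[
|s(p)-s'(p)|\ge e^{-M/8}A_j-|f(p)|-e^{7M}|f'(p)|\ge\tfrac12e^{-M/8}A_j .
\]
The difference $s-s'$ is divisible by $z^{t_j}$. By the maximum principle, its maximum on $|z|=1-\ell_{j+1}$ exceeds its modulus at $p$ by a factor of at least
\[
\big((1-\ell_{j+1})/(1-\ell_j)\big)^{t_j}\ge e^{M/2}.
\]
So one of $s,s'$ has maximum at least $\frac14e^{3M/8}A_j\ge\Lambda A_j$ on that circle. Continue with that response, its plant and its disturbance.

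After $J$ steps, \eqref{eq:eval} and \eqref{eq:sbound} give
\[
\Lambda^J\le A_{J+1}\le4\gamma_0\Lambda^{J/4}\sqrt{m\Lambda^{J+1}},
\]
which is false for large $J$. Taking $J=\lfloor c\sqrt n\rfloor$ makes $J(2m+4)\le n$ and $t_J\le e^{C\sqrt n}$.
\end{proof}

\section{CONCLUSIONS}\label{sec:concl}
For single-input single-output systems of order at most $n$ with a fixed and sufficiently large bound on the known-model gain, the minimax adaptive gain is $\exp(n^{1/2+o(1)})$. This holds for horizons, or time constants, between $e^{C\sqrt n}$ and $\exp(n^{O(1)})$. The controller estimates by means of Kalman residuals. It probes slow dynamics before they have had time to matter, so that most of its switches have only an additive cost.

Three questions remain. The exponents in the two bounds differ by logarithmic factors. The upper bound depends on $\log\log N$ or $\log\log\tau$, and we have not shown that a finite $\ell_2$-gain is achievable on $\M(n,\gamma)$ without a bound on the time constant. Finally, the controller searches over an infinite model set and over sign sequences, and we do not know an efficient implementation.

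\section*{APPENDIX --- SUPPORTING LEMMATA}
The parameters are those of Section~\ref{sec:main}.

\begin{lemma}\label{lem:signs}
Let $\xi^\circ$ and $f$ be real scalar signals of norm at most $e^{X^2}$, with $f$ supported in $[0,\nu)$. Let $m=X^6$ and $T=t_0+m\nu\le N$. There are signs $b_0,\dots,b_{m-1}$ such that the signal
\[
\xi_b=\xi^\circ+\sum_ib_iz^{t_0+i\nu}f
\]
has the following property. Every real rational $\Delta$ of degree at most $2n$ with $\|\Delta\|_\infty\le1$ and $\|P_T\Delta\xi_b\|\le2\gamma$ satisfies $\|P_\nu\Delta f\|\le3\gamma$.
\end{lemma}
\begin{proof}
By the bounded real lemma \cite{ZDG}, each such $\Delta$ has a realization whose system matrix is a contraction of size $2n+1$. Partition these matrices into at most $e^{Cn^2X^2}<2^m$ cells of diameter $e^{-3X^2}$. Within a cell, the first $N$ impulse response coefficients differ by at most $N^2e^{-3X^2}$ in $\ell_1$-norm.

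Suppose that every $b$ has a counterexample $\Delta_b$. Then two of them, $\Delta_b$ and $\Delta_{b'}$ with $b\ne b'$, share a cell. Hence $\|P_T\Delta_b(\xi_b-\xi_{b'})\|\le4\gamma+1$. On the first piece where the signs differ, this signal is a shift of $\pm2P_\nu\Delta_bf$. So $\|P_\nu\Delta_bf\|\le3\gamma$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:map}
Suppose that at most $X^{31}$ arcs are hot, each with $|I|\ge e^{-X}$. There is an analytic map $\varphi:\D\to Z$ with real coefficients such that
\[
|\varphi(z)|\le|z|,\qquad|\varphi(z)-z|\le3X^{-21}h(z).
\]
\end{lemma}
\begin{proof}
Put $\alpha=1-1/X$ and
\[
f(z)=\Big(\sum_{I\text{ hot}}(1-\bar a_Iz)^{-\alpha}\Big)^{-1},\qquad\varphi(z)=z\exp\big(-X^{-22}f(z)\big).
\]
All terms of the sum have arguments in $[-\alpha\pi/2,\alpha\pi/2]$, and $\cos(\alpha\pi/2)\ge1/X$. Since $e^{-X}\le h\le1$,
\[
|f|\le Xh^\alpha\le3Xh,\qquad\operatorname{Re}f\ge|f|/X\ge X^{-32}h .
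\]
This gives the two inequalities, and also $1-|\varphi(z)|\ge X^{-54}h(z)/2$. As $h(\varphi(z))\le2h(z)$, we have $\varphi(z)\in Z$.
\end{proof}

The next two lemmata use the following consequence of the maximum principle. If $f$ is rational, scalar or vector valued, and $\|f\|_\infty\le1$, then
\begin{equation}\label{eq:outside}
|f(z)|\le\prod_qB_q(z)\quad\text{for }|z|\ge1,\qquad B_q(z)=\frac{|1-\bar qz|}{|z-q|}.
\end{equation}
The product is over the poles of $f$, with $B_\infty(z)=|z|$. Note that
\begin{equation}\label{eq:Bq}
B_q(z)^2=1+\frac{(|z|^2-1)(|q|^2-1)}{|z-q|^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:Bfar}
B_q(z)\le1+\frac{C(|z|-1)}{\min(1,|z-q|)}\qquad\text{if }0\le|z|-1\le\min(1,|z-q|).
\end{equation}

\begin{lemma}\label{lem:lip}
If $z\in\D$ is at distance at least $\kappa\in(0,1]$ from the poles of a model, then $|g(z')-g(z)|\le Cn|z'-z|/\kappa$ for all $z'\in\D$.
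\end{lemma}
\begin{proof}
By \eqref{eq:outside} and \eqref{eq:Bfar}, $|g|\le C$ on the disc of radius $\kappa/(4n)$ about $z$. Cauchy's estimate gives the claim for $|z'-z|\le\kappa/(8n)$. Otherwise use $\|g\|_\infty\le1$.
\end{proof}

\begin{lemma}\label{lem:ahead}
Let $\lambda=X^{96}$, and let $k,k'$ be simple at $z=(1-\kappa)\zeta$. If $|\Delta|\le\epsilon\le1$ on the closed disc $\mathcal D$ with center $(1-\lambda\kappa)\zeta$ and radius $\lambda\kappa/2$, then
\[
|\Delta(z)|\le(C\lambda)^{2d}\epsilon^c .
\]
\end{lemma}
\begin{proof}
The poles of the two models fall into three groups. Some are farther than $\kappa/\mu$ from $\zeta$. Some are within $\mu\kappa$ of one of two points $\zeta_1,\zeta_2\in\T$. At most $2d$ remain. Let $V$ be the disc of radius $10\lambda\kappa$ about $\zeta$, with $\mathcal D$ and the closed discs of radius $2n\mu\kappa$ about $\zeta_1,\zeta_2$ removed.

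On $V\setminus\D$, every pole in the first two groups has $B_q\le1+C/n$. This follows from \eqref{eq:Bfar} for the first group and from \eqref{eq:Bq} for the second. Let
\[
Q(z')=\prod_q\frac{z'-q}{|z-q|+\lambda\kappa},
\]
with the product over the third group. For these poles and $z'\in V$, both $|z'-q|$ and $|1-\bar qz'|$ are at most $C(|z-q|+\lambda\kappa)$. By \eqref{eq:outside}, $Q\Delta$ is analytic and bounded by $C^{2d}$ on $V$. It is bounded by $C^{2d}\epsilon$ on $\partial\mathcal D$. Since $|z-q|\ge\kappa$, we also have $|Q(z)|\ge(1+\lambda)^{-2d}$.

If the two small discs were not removed, $\partial\mathcal D$ would have harmonic measure at least an absolute constant at $z$. Comparison with the harmonic function $\log(30\lambda\kappa/|z'-\zeta_i|)$ shows that removing each of them reduces this measure by at most
\[
\log(30\lambda)\big/\log\big(1/(2n\mu)\big).
\]
For large $C_1$, the harmonic measure of $\partial\mathcal D$ at $z$ in $V$ is thus still at least $c$. Apply the two-constants theorem to $Q\Delta$.
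\end{proof}

\begin{lemma}\label{lem:cover}
The points of $\D$ at which a model of order at most $n$ is not simple are covered by at most $1+2n/d$ regions
\[
\{z\in\D:\ |z-\zeta|\le K\ell,\ 1-|z|\ge\ell/K\},
\]
where $\zeta\in\T$ and $\ell\le1$ is a power of two.
\end{lemma}
\begin{proof}
One region with $\ell=1$ covers the points with $1-|z|>\mu$. For each remaining non-simple point $z=(1-\kappa_z)\zeta_z$, let $D_z$ be the closed disc of radius $\kappa_z/\mu$ about $\zeta_z$, and let $2D_z$ be its concentric double. Call $z,z'$ \emph{close} if $2D_z$ meets $2D_{z'}$ and $\mu^3\le\kappa_z/\kappa_{z'}\le\mu^{-3}$. Since $K=\mu^{-5}$, the points close to a given one lie in a single region. It therefore suffices to show that a family of these points, no two of them close, has at most $2n/d$ members.

Process a finite such family in order of increasing $\kappa_z$. Maintain a set of \emph{roots} whose doubled discs cover all discs processed so far. When $z$ is processed, remove every root $z'$ for which $2D_{z'}$ meets $D_z$, and make $z$ a root. Each removed disc $2D_{z'}$ has radius less than $\mu\kappa_z$, so it lies in $2D_z$ and the covering is preserved.

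Suppose that at most one root is removed. Since the model is not simple at $z$, the disc $D_z$ then contains more than $d$ poles that belong to no earlier disc. This happens at most $n/d$ times, and each time the number of roots rises by at most one. Every other step lowers the number of roots. So there are at most $2n/d$ steps.
\end{proof}

\end{document}
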